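# The Computational Price of Explainability under Architecture Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explainable neural network (xNN) adds up univariate ridge functions of mutually orthogonal projections. We ask how closely a polynomial-time method can match the best xNN when the regression function is arbitrary. The number of subnetworks may be as large as the dimension. The ridge functions are unknown, with regular shapes and unrestricted scales, and the features follow an unknown Gaussian-smoothed distribution satisfying a Poincaré inequality. We prove that: a) a black-box predictor can match the excess risk of the best xNN up to any factor $1+\eta$; b) an exactly orthogonal xNN can match it up to a constant factor that is free of the dimension and of the number of subnetworks; and c) this constant cannot be brought arbitrarily close to one unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for Gaussian features. Under the Unique Games Conjecture, the lower bound extends to every factor below two. Explainability therefore has a computational price that is strictly positive and bounded. The algorithm alternates least squares with a robust decomposition of average third derivatives, and needs neither the feature density nor its score.

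**Keywords**: Explainable neural network, additive index model, orthogonality, agnostic learning, hardness of approximation.

## 1 Introduction

Requiring a predictor to be interpretable can cost accuracy in two ways. The interpretable class may contain no good model, which is the trade-off studied by Bertsimas et al. (2019), among others. Or the class may contain a good model that no efficient algorithm finds. This paper measures the second cost for a neural network architecture designed to be interpretable.

The additive index model (AIM), or projection pursuit regression (Friedman and Stuetzle, 1981), represents a function as a sum of ridge functions. Vaughan et al. (2018) implemented it as a neural network. Yang, Zhang and Sudjianto (2019) added architecture constraints, notably orthogonality of the projections and smoothness of the normalized ridge functions, and proved identifiability conditions for the resulting explainable neural network (xNN). They train it by gradient descent on the Stiefel manifold and recommend it as a surrogate for functions that are not additive. Whether a nearly best surrogate can be computed was left open.

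The statistical theory of the AIM (e.g., Chen, 1991; Yuan, 2011) does not address this question, and the recent first-order methods of Peng, Zhu and Xie (2026) are shown to reach stationary points. Global guarantees for wide models rely on knowledge of the feature distribution. Janzamin, Sedghi and Anandkumar (2015) use its score functions, and Gao et al. (2019) estimate them. Awasthi, Tang and Vijayaraghavan (2021) and Oko et al. (2024) take Gaussian features. All four assume that the model is correct. The fully polynomial algorithms of Diakonikolas et al. (2026a) and Zheng (2026) need no condition on the directions, but concern positive combinations of ReLUs with Gaussian features.

Without a correct model, one seeks a risk within a factor of the best in the class. Factors near one are known for a halfspace (Daniely, 2015), for one ReLU (Diakonikolas et al., 2020), and for classifiers depending on few projections (Diakonikolas et al., 2026b). We know of no published guarantee of this kind, even with a constant factor, for an AIM whose number of unknown ridge functions grows with the dimension.

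We obtain such guarantees under an unknown, correlated and non-Gaussian design. If any predictor may be returned, every factor $1+\eta$ is attainable in polynomial time. If an xNN must be returned, a dimension-free constant is attainable, while factors near one are NP-hard. Gaps between proper and improper learning go back to Pitt and Valiant (1988). Here the gap is bounded from both sides.

The algorithm rests on a contraction. A fitted function determines projection indexes with a comparable error. Conversely, least squares on a suitable dictionary turns approximate indexes into a function whose additional error is an *arbitrarily small* multiple of the index error. Several ingredients are adapted from earlier work: average derivatives (Härdle and Stoker, 1989), third-derivative tensors (Janzamin et al., 2015), Gaussian rounding after spectral truncation (Ma, Shi and Steurer, 2016; Schramm and Steurer, 2017), and the combination of localization with polynomial regression (Daniely, 2015).

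Section 2 states the conditions and the three theorems. Section 3 describes the algorithm, and Section 4 constructs the hard instances. Section 5 concludes. All proofs are in the Appendix.

## 2 Explainable Neural Networks

We observe independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $p\ge2$ and $\mathbb Ey^2\le1$. Nothing else is assumed about $m(x)=\mathbb E(y|x)$. Write $\|F\|^2=\mathbb E|F(x)|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. The excess risk of a predictor is
$$R(F)=\|F-m\|^2=\mathbb E(y-F(x))^2-\mathbb E(y-m(x))^2 .$$
An *xNN* is a function with square-integrable terms of the form
$$\hat f(x)=\sum_{i=1}^p\hat h_i(\hat w_i^Tx),\qquad \hat W^T\hat W=I_p. \tag{1}$$
Smaller networks are included by setting ridge functions to zero, and the intercept is absorbed into them. The $\ell_1$ constraints of Yang et al. (2019) are imposed neither on the benchmark nor on the output.

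### 2.1 Regularity Conditions

Fix constants $K,T,\kappa\ge1$.

**a) Smoothed Features**

We assume that $x=z+g$, where $g\sim N(0,I_p)$ is independent of $z$, $\mathbb Ez=0$, and
$$\operatorname{Var}G(z)\le K\,\mathbb E|\nabla G(z)|^2\quad\text{for all smooth }G. \tag{2}$$
The vector $z$ is unobserved and its distribution is unknown.

**b) Normalized Ridge Functions**

Let $\|h\|_\omega^2=\int h(t)^2(1+t^2)^{-T}dt$. The class $\mathcal H_T$ consists of the locally absolutely continuous functions satisfying
$$\|h\|_\omega+\|h'\|_\omega\le T,\qquad \|h'(\cdot+s)-h'\|_\omega\le T|s|^{1/2}\quad\text{for }|s|\le1, \tag{3}$$
$$\inf_{\deg q\le2}\int(h-q)^2e^{-t^2/2}dt\ge1/T. \tag{4}$$
As in Yang et al. (2019), smoothness constrains the shape and leaves the scale free. Condition (3) allows kinks. Condition (4) separates the shapes from the linear and quadratic functions, which are the exceptional cases of their identifiability theorem. Those cases are admitted separately below.

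**c) Projection Indexes**

The class $\mathcal F_{\kappa,T}$ consists of the functions
$$f(x)=Q(x)+\sum_{j=1}^k\beta_jh_j(u_j^Tx),\qquad 0\le k\le p,\quad \beta_j\in\mathbb R,\quad h_j\in\mathcal H_T. \tag{5}$$
Here $Q$ is a polynomial of degree at most two, and $U=[u_1,\dots,u_k]$ has unit columns and singular values in $[1/\kappa,\kappa]$.

Let $\mathcal X_T$ be the subclass with $U^TU=I_k$ and $(\nabla^2Q)U=0$. Diagonalizing $\nabla^2Q$ shows that $\mathcal X_T$ is the set of xNNs in which each ridge function, up to an affine term, is quadratic or a multiple of a member of $\mathcal H_T$.

### 2.2 Price of Explainability

A randomized algorithm is *efficient* if, given $\epsilon\in(0,1/2]$, it uses at most $(p/\epsilon)^C$ samples and operations. The exponent may depend on $K,T,\kappa$ and $\eta$, but on nothing else. Matrix decompositions and convex programs are needed only to polynomially many bits, and we describe them as exact.

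**Theorem 1.** *Assume the features satisfy a). For every $\eta\in(0,1]$, an efficient algorithm returns a predictor $F$ such that, with probability at least $1-\epsilon$,*
$$R(F)\le(1+\eta)\inf_{f\in\mathcal F_{\kappa,T}}R(f)+\epsilon .$$

This predictor contains many interaction terms and is not of the form (1). The next theorem restores the architecture.

**Theorem 2.** *Assume the features satisfy a). There are a constant $C=C(K,T)$ and an efficient algorithm returning an xNN $\hat f$, with cubic spline ridge functions, such that, with probability at least $1-\epsilon$,*
$$R(\hat f)\le C\inf_{f\in\mathcal X_T}R(f)+\epsilon .$$
*Moreover, for each fixed $f\in\mathcal X_T$, with probability at least $1-\epsilon$ there is a set $J\subseteq[k]$ such that, after relabeling and sign changes,*
$$\sum_{j\in J}\Big\{\beta_j^2|\hat w_j-u_j|^2+\inf_{\ell\text{ affine}}\big\|(\hat h_j-\beta_jh_j-\ell)(\hat w_j^Tx)\big\|^2\Big\}+\sum_{j\notin J}\beta_j^2\le CR(f)+\epsilon . \tag{6}$$

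Neither theorem requires a lower bound on the scales $|\beta_j|$, a gap between them, or knowledge of $k$. The difference between the two risk bounds cannot be removed.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are constants $\lambda>1$, $T$ and $\epsilon>0$ such that no randomized algorithm running in time polynomial in $p$ returns, with probability at least $2/3$, an xNN satisfying*
$$R(\hat f)\le\lambda\inf_{f\in\mathcal X_T}R(f)+\epsilon . \tag{7}$$
*This holds even when $x\sim N(0,I_p)$ and $y=m(x)$ is a known polynomial of bounded degree. If the Unique Games Conjecture also holds, the statement is true for every $\lambda<2$, with $T$ and $\epsilon$ depending on $\lambda$.*

The ridge functions of the output are unrestricted in Theorem 3. The difficulty lies entirely in choosing the orthogonal projections.

### 2.3 Special Cases

1. Condition a) covers centered Gaussian features with covariance between $I_p$ and $(K+1)I_p$. It also covers $z=\Psi(\zeta)$ for a standard Gaussian vector $\zeta$ of any dimension and any unknown centered $\sqrt K$-Lipschitz map $\Psi$, such as a deep generator.
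2. The class $\mathcal F_{\kappa,T}$ contains well-conditioned one-hidden-layer networks with ReLU or tanh units, unit-norm weights, bounded biases and arbitrary output weights. Theorem 1 is an agnostic approximation scheme for these networks at every width up to $p$.
3. Taking $\kappa>1$ gives the near-orthogonal benchmark that Yang et al. (2019) proposed for future study.
4. If $m\in\mathcal X_T$, Theorem 2 learns the xNN to any accuracy in polynomial time.

## 3 Computational Method

Let $\pi=(\pi_1,\dots,\pi_N)$ be a basis of the polynomials of degree at most $d$, with $\frac12I\preceq\mathbb E\pi(x)\pi(x)^T\preceq2I$. We work with the average derivative tensor
$$\mathcal DF=\mathbb E\big[\pi(x)\otimes\nabla^3F(x)\big]. \tag{8}$$
For a fitted function $F$, it can be estimated by a sample mean. Lemma 3 shows that $\mathcal D$ extends to an operator on $L^2$ with a dimension-free norm. It maps the function (5) to $\sum_jc_j\otimes u_j^{\otimes3}$, with $|c_j|$ comparable to $|\beta_j|$.

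### 3.1 Regress-and-Decode Algorithm

The following lemma extracts the indexes from a perturbed tensor. The perturbation may be much larger than every individual component.

**Lemma 1.** *There is a randomized procedure* Decode *with the following properties. Its input is $\epsilon$ and a tensor $S\in\mathbb R^N\otimes(\mathbb R^p)^{\otimes3}$, symmetric in the last three modes. For fixed $\kappa$, it runs in time polynomial in $p$, $N$ and $\log((2+|S|)/\epsilon)$. It returns at most $p$ unit vectors $w_i$ with $\|W\|_{\rm op}\le2\kappa$, and weights $s_i>0$.*

*Fix any decomposition $S=\sum_{j=1}^kc_j\otimes u_j^{\otimes3}+E$ with $U$ as in (5). With probability at least $1-\epsilon$, after relabeling and sign changes, there is a set $J$ of matched pairs with $|w_j-u_j|\le1/10$ and $s_j/2\le|c_j|\le2s_j$ for $j\in J$, and*
$$\sum_{j\in J}s_j^2|w_j-u_j|^2+\sum_{j\notin J}|c_j|^2+\sum_{i\notin J}s_i^2\le C(\kappa)\,(|E|^2+\epsilon^2). \tag{9}$$

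Let $\chi$ be the cubic B-spline supported on $[-2,2]$, so that $\sum_{l\in\mathbb Z}\chi(t-l)=1$. The dictionary $\mathcal V(W)$ contains the monomials of degree at most $D$. It also contains the products of $\chi(Mw_i^Tx-l)$, $|l|\le M^2$, with the monomials of degree at most two. Every least squares fit restricts its coefficient vector to norm at most $B$, and every step uses a fresh batch of $n$ samples.

---

**Algorithm 1: Regress-and-Decode**

**Require:** $d,D$ (degrees), $M$ (spline resolution), $B$ (coefficient bound), $C_0$ (clipping level), $n$ (batch size), $\epsilon$ (accuracy).

1. Obtain $\pi$ by whitening the monomials of degree at most $d$. Set $F=0$.
2. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times:
   - Apply Decode to the sample version $S$ of $\mathcal DF$, obtaining $(w_i,s_i)$.
   - Replace $F$ by the least squares fit of $y$ on $\mathcal V(W)$.
3. For Theorem 1, return $F$. For Theorem 2, decode once more and let $\hat A$ be the sample mean of $\nabla^2F(x)$.
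4. Let $\hat\alpha_i$ be a median of the spectral measure of $\hat A$ at $w_i$, clipped to $[-C_0s_i,C_0s_i]$. Set $\hat A_0=\hat A-\sum_i\hat\alpha_iw_iw_i^T$.
5. Pool the $w_i$, weighted by $s_i$, with an orthonormal eigenbasis of $\hat A_0$, weighted by the absolute eigenvalues. List the pool as $(v_\nu,t_\nu)$ with $t_1\ge t_2\ge\cdots$. Let $\hat W$ be an orthogonal polar factor of $[t_1^2v_1,\dots,t_p^2v_p]$.
6. Return the least squares fit of $y$ on the functions $1$, $\hat w_\nu^Tx$, $(\hat w_\nu^Tx)^2$ and $\chi(M\hat w_\nu^Tx-l)$, for $\nu\le p$ and $|l|\le M^2$.

---

Three aspects deserve comment.

a) The spline products correct small index errors to higher order. The global polynomials cover components that are badly located or missed. Raising $D$ improves the contraction without changing the norm of $\mathcal D$ or the constant in (9).

b) The spectral measure in Step 4 gives each eigenvalue the squared length of the projection of $w_i$ on its eigenspace. Its median, unlike its mean, is not disturbed by very large quadratic components.

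c) Step 5 is a weighted Procrustes problem (Schönemann, 1966). It is the only step that enforces exact orthogonality.

### 3.2 Hyperparameter Settings

The constants $d$ and $C_0$ depend on $(K,T)$, and $D$ depends on $(K,T,\kappa,\eta)$. Then $M$, $B$ and $n$ are chosen, in this order, as sufficiently large powers of $p/\epsilon$, with $M$ an integer. For Theorem 2 we take $\kappa=\eta=1$. The degrees come from compactness arguments, so we give no explicit exponent and make no claim of practical efficiency.

## 4 Worst-Case Scenario

### 4.1 Graph-Based Construction

Take a graph with $n_0$ vertices, none isolated, and degrees at most $\Delta$, where $\Delta\ge2$. Create one coordinate for each edge. Add private coordinates until each vertex is incident to exactly $\Delta$ coordinates, so that $p\le\Delta n_0$. Let $v_a$ be the normalized indicator vector of the coordinates of vertex $a$. For $a\ne b$, the product $v_a^Tv_b$ is $1/\Delta$ if the vertices are adjacent and zero otherwise. This is an orthonormal representation in the sense of Lovász (1979).

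Let $H_r$ be the orthonormal Hermite polynomial of a large constant degree $r$, and set
$$x\sim N(0,I_p),\qquad y=m(x)=(2n_0)^{-1/2}\sum_aH_r(v_a^Tx). \tag{10}$$
This is an AIM with sparse indexes and smooth ridge functions. An xNN can reproduce the terms in an independent set, but gains almost nothing from the others. Its excess risk is therefore essentially the size of a vertex cover divided by $2n_0$.

### 4.2 Summary of Results

Table 1 compares the two kinds of output against the same benchmark $\mathcal X_T$.

**Table 1:** Factors on the excess risk of the best xNN. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and sufficiently large $T$.

| Output | Attainable in polynomial time | Not attainable |
|---|---|---|
| Any predictor | every $1+\eta$ | no lower bound claimed |
| xNN | $C(K,T)$ | some $\lambda>1$; every $\lambda<2$ under Unique Games |

## 5 Conclusion

An efficient black box can essentially match the best xNN, whatever the regression function and the number of subnetworks. An efficient method that must exhibit an xNN loses a constant factor in the worst case, and no more.

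Three questions remain. First, the constant in Theorem 2 may be independent of $T$, and for Gaussian features it could be as small as two. Second, condition a) excludes bounded features and strong common factors, so it does not cover the simulation design of Yang et al. (2019). Third, it is open whether their gradient method enjoys any comparable guarantee.

## Appendix

### Auxiliary Lemmas

Positive constants $c,C$ depend only on $K,T,\kappa$, except that exponents in polynomial bounds may also depend on $D$. For a matrix $A=[a_1,a_2,\dots]$ and tensors $X_i$, we often use
$$\lambda_{\min}(A^TA)\sum_i|X_i|^2\le\Big|\sum_ia_i\otimes X_i\Big|^2\le\|A\|_{\rm op}^2\sum_i|X_i|^2. \tag{11}$$

Let $PF(z)=\mathbb E_gF(z+g)$. Every function to which we apply $P$ is square integrable against $(1+|x|)^{-l}dx$ for some $l$. Thus $PF$ is smooth, and $P$ commutes with distributional derivatives. Parseval's identity for Hermite polynomials, applied conditionally on $z$, gives
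$$\mathbb E[F(x)G(x)]=\sum_{r\ge0}\frac1{r!}\mathbb E\langle\nabla^rPF(z),\nabla^rPG(z)\rangle . \tag{12}$$
Applying (2) to $PF$ yields
$$\operatorname{Var}F\le(1+K)\,\mathbb E\operatorname{Var}(F|z)=(1+K)\sum_{r\ge1}\frac1{r!}\mathbb E|\nabla^rPF(z)|^2. \tag{13}$$

Inequality (2) also implies $\mathbb Ee^{2c|a^Tz|}\le C$ for $|a|\le1$ (Gromov and Milman, 1983). By (3) and the Sobolev inequality on unit intervals, the functions in $\mathcal H_T$ are bounded by $C(1+|t|)^T$ and are equicontinuous on compact sets. Hence $\mathcal H_T$ is precompact both locally uniformly and in $L^2(e^{-c|t|}dt)$. It is invariant under $t\mapsto-t$, so sign changes of the $u_j$ are harmless.

**Lemma 2.**

*(i) If $1/2\le|a|\le1$ and $l\in\{0,1,2,3\}$, then*
$$\|G(a^Tx)(b^Tx)^l\|^2\le C|b|^{2l}\int G^2e^{-c|t|}dt\le C|b|^{2l}\|G\|_\omega^2 .$$

*(ii) If $\nabla F=\sum_ia_i\,\partial_{b_i}F_i+Y$ in distributions, with $|b_i|\le2$ and $A=[a_1,a_2,\dots]$, then*
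$$\operatorname{Var}F\le C\Big(\|A\|_{\rm op}^2\sum_i\|F_i\|^2+\|Y\|^2\Big).$$
*In particular, $\operatorname{Var}\sum_iG_i(a_i^Tx)\le C\|A\|_{\rm op}^2\sum_i\|G_i(a_i^Tx)\|^2$ for unit vectors $a_i$.*

*(iii) The coefficients of a polynomial $q$ of bounded degree are at most $p^C\|q\|$ in absolute value.*

Part (ii) is a dimension-free negative-norm inequality. See Barthe and Klartag (2020) for a related inequality for log-concave measures.

*Proof.* (i) Take $|b|=1$. Given $z$, the density of $a^Tx$ at $t$ is at most $Ce^{-(t-a^Tz)^2/2}$. Given also $a^Tx=t$, the mean of $|b^Tx|^{2l}$ is at most $C(1+|b^Tz|^{6}+|t-a^Tz|^{6})$. The product of these bounds is at most $C(1+|b^Tz|^{6})e^{c|a^Tz|}e^{-c|t|}$. Average over $z$.

(ii) For $r\ge1$,
$$\nabla^rPF=\sum_ia_i\otimes(\nabla^rPF_i)(b_i)+\nabla^{r-1}PY,$$
where $(b_i)$ denotes contraction in one mode. Insert this in (13), apply (11), and sum using (12).

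(iii) By (12) and Markov's inequality, some $z_0$ satisfies $|z_0|^2\le3Kp$ and $\sum_r|\nabla^rPq(z_0)|^2/r!\le3\|q\|^2$. Taylor expansion at $z_0$ bounds the coefficients of $Pq$. Finally, $q=\exp(-\frac12\sum_i\partial_i^2)Pq$, and the series is finite. ∎

**Lemma 3.** *For a suitable $d=d(K,T)$, the map (8) extends linearly with $|\mathcal DF|\le C\|F\|$. For $f$ in (5),*
$$\mathcal Df=\sum_jc_j\otimes u_j^{\otimes3},\qquad c|\beta_j|\le|c_j|\le C|\beta_j|,\qquad\sum_j\beta_j^2\le C\|f\|^2 .$$

*Proof.* Define
$$(\mathcal DF)_\nu=\sum_{r\le d}\frac1{r!}\mathbb E\langle\nabla^rP\pi_\nu,\nabla^{r+3}PF\rangle,$$
contracting $r$ modes. By (12), this agrees with (8) whenever the weak third derivatives of $F$ are functions of polynomial growth. For a tensor $X$ of the same shape as $\mathcal DF$, the tensor-valued polynomial $q=\sum_\nu\pi_\nu X_\nu$ has $\|q\|^2\le2|X|^2$. Cauchy–Schwarz and (12) give
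$$\langle\mathcal DF,X\rangle\le\|q\|\Big(\sum_{r\le d}\frac1{r!}\mathbb E|\nabla^{r+3}PF|^2\Big)^{1/2}\le\sqrt2\,(d+3)^{3/2}|X|\,\|F\| .$$
The operator $\mathcal D$ vanishes on quadratics. Since $P$ preserves ridge directions, $\mathcal D[h(u^T\cdot)]=c(h,u)\otimes u^{\otimes3}$, and $|c(h,u)|\le C$ by Lemma 2(i).

For the lower bound, let $\varphi$ be the density of $u^Tx$ and put
$$L_l(h,\varphi)=-\int h(t)\,(t^l\varphi(t))'''\,dt .$$
For $l\le d$, write $(u^Tx)^l=b^T\pi(x)$. Then $|b|\le\sqrt2\|(u^Tx)^l\|$, which is bounded in terms of $l$ and $K$. Integration by parts and mollification give $b^Tc(h,u)=L_l(h,\varphi)$. It suffices to find $d$ such that $\max_{l\le d}|L_l|\ge1/d$ for all $h\in\mathcal H_T$ and all densities $\varphi$ arising from a), in any dimension.

If there is no such $d$, there is a sequence of pairs along which every $L_l$ tends to zero. Pass to a subsequence on which the shapes converge locally uniformly and the laws of $u^Tz$ converge weakly. The densities and their derivatives converge pointwise, with envelopes that decay exponentially. The limit $(h,\varphi)$ satisfies (4), $\varphi$ is smooth and positive, and $L_l(h,\varphi)=0$ for every $l$.

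The function $\zeta\mapsto-\int h\,(e^{i\zeta t}\varphi)'''dt$ is analytic in a strip around the real line. All its Taylor coefficients at zero vanish, so it is zero. It is the Fourier transform of the tempered distribution $\varphi h'''$. Hence $h'''=0$, contradicting (4).

The last assertion follows from the lower bound in (11) and $|\mathcal Df|\le C\|f\|$. ∎

**Lemma 4.** *For every $\delta>0$ there is a degree $D$ with the following property. Let $f$ be as in (5), with $\|f\|\le2$. Let $W$ have at most $p$ unit columns and $\|W\|_{\rm op}\le2\kappa$, with $|w_j-u_j|\le1/10$ for $j\in J$. Put $\theta_j=|w_j-u_j|$ on $J$ and $\theta_j=1$ elsewhere. With $M,B$ as in Section 3.2, some combination $G$ of $\mathcal V(W)$ with coefficient norm at most $B$ satisfies*
$$\|G-f\|\le\delta\Big(\sum_j\beta_j^2\theta_j^2\Big)^{1/2}+C\epsilon .$$

*Proof.* Fix $\theta_0<1/10$. We construct approximants $G_j$ and write $F_j=h_j(u_j^Tx)-G_j$.

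Suppose that $\theta_j>\theta_0$. Polynomials are dense in $L^2(e^{-c|t|}dt)$, and $\mathcal H_T$ is precompact there. By Lemma 2(i), a finite set of polynomials, depending only on $K,T,\theta_0$, contains a $q_j$ such that $G_j=q_j(u_j^Tx)$ gives
$$\|F_j\|^2\le\theta_0^3\le\theta_0\theta_j^2.$$
Let $D\ge2$ bound the degrees in this set. In this case $\nabla F_j=u_j\partial_{u_j}F_j$.

Suppose that $\theta_j\le\theta_0$, and drop the subscript on $h,u,w,\theta$. Let $\psi$ be the convolution of $h$ with a smooth even mollifier supported on $[-\tau,\tau]$, where $\tau=\max(\theta,\epsilon)$. Translations by at most one are uniformly bounded for $\|\cdot\|_\omega$, so (3) gives
$$\|h-\psi\|_\omega\le C\tau^{3/2},\qquad\|\psi''\|_\omega\le C\tau^{-1/2},\qquad\|\psi'''\|_\omega\le C\tau^{-3/2}.$$
The first bound uses $h(t+a)+h(t-a)-2h(t)=\int_0^a[h'(t+v)-h'(t+v-a)]dv$. The other two use that the derivatives of the mollifier have integral zero.

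With $s=u^Tx$ and $t=w^Tx$, set
$$Z_j=\tfrac12\psi''(t)(s-t)^2,\qquad G_j=\psi(t)+\psi'(t)(s-t)+Z_j .$$
Taylor's formula gives
$$F_j=(h-\psi)(s)+\tfrac12\int_0^1(1-v)^2\psi'''(t+v(s-t))(s-t)^3dv .$$
Lemma 2(i) now yields
$$\|F_j\|^2+\|Z_j\|^2\le C\tau^3\le C(\theta_0\theta^2+\epsilon^3).$$
Let $b=(u+w)/(1+u^Tw)$. Then $|b|\le2$ and $\partial_b=\partial_s+\partial_t$. Also $\partial_tF_j=-\frac12\psi'''(t)(s-t)^2=-\partial_bZ_j$. Therefore
$$\nabla F_j=u\,\partial_bF_j+(u-w)\,\partial_bZ_j .$$

The vectors $u_j$ and $u_j-w_j$ occurring in these gradient identities form a matrix of operator norm at most $4\kappa$. By Lemmas 2(ii) and 3,
$$\operatorname{Var}\sum_j\beta_jF_j\le C\theta_0\sum_j\beta_j^2\theta_j^2+C\epsilon^3,$$
where $C$ does not depend on $\theta_0$. Choose $\theta_0$ with $C\theta_0\le\delta^2$. Then $Q+\sum_j\beta_jG_j$, plus a constant, has the required error.

It remains to pass to splines. Each $\phi\in\{\psi,\psi',\psi''\}$ satisfies $|\phi|+|\phi'|\le C\epsilon^{-3}(1+|t|)^T$. Treating $|t|\le M/2$ and $|t|>M/2$ separately gives
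$$\Big|\phi(t)-\sum_{|l|\le M^2}\phi(l/M)\chi(Mt-l)\Big|\le C\epsilon^{-3}M^{-1}(1+|t|)^{T+1}. \tag{14}$$
These replacements cost at most $\epsilon$ in total when $M$ is a large power of $p/\epsilon$. All coefficients are polynomially bounded. For those of $Q$, use $\|Q\|\le C\sqrt p$ and Lemma 2(iii). ∎

**Lemma 5.** *With $n$ as in Section 3.2, the basis from Step 1 satisfies $\frac12I\preceq\mathbb E\pi\pi^T\preceq2I$ with probability at least $1-\epsilon$. Given this event and the earlier batches, each of the following holds with probability at least $1-\epsilon$:*

*(i) $|S-\mathcal DF|\le\epsilon$ and $|\hat A-\mathbb E\nabla^2F(x)|\le\epsilon$;*

*(ii) a least squares fit $F$ satisfies $\|F-m\|\le\|G-m\|+\epsilon$ for every feasible $G$.*

*Proof.* By Lemma 2(iii), the Gram matrix of the monomials has smallest eigenvalue at least $p^{-C}$. The dictionary sizes and coefficients are polynomially bounded. It therefore suffices to estimate polynomially many expectations to inverse-polynomial accuracy. They are the entries of the Gram matrices, the entries in (i), and the correlations of $y$ with the dictionary functions.

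By Hölder's inequality and $\mathbb Ey^2\le1$, each variable $X$ involved has $\mathbb E|X|^{3/2}\le(p/\epsilon)^C$. The inequality of von Bahr and Esseen (1965) gives
$$\mathbb E|\bar X_n-\mathbb EX|^{3/2}\le2n^{-1/2}\,\mathbb E|X-\mathbb EX|^{3/2}.$$
Markov's inequality and a union bound finish the proof. ∎

### Proof of Lemma 1

In this proof $O(\cdot)$ hides constants depending only on $\kappa$. A small $\delta=\delta(\kappa)$ is fixed last, and $C$ may depend on it. Put $e^2=|E|^2+\epsilon^2$, and let $\iota_b$ denote the standard basis vectors. We write $S(a)$, $S(a,b)$ and so on for contractions in the symmetric modes.

Let $u_j^*$ be the columns of $U^*=U(U^TU)^{-1}$. They are dual to the $u_j$, and $\|U^*\|_{\rm op}\le\kappa$. Regard $S$ and $E$ as linear maps $\mathbf S,\mathbf E$ from $\mathbb R^N\otimes\mathbb R^p$ to $\mathbb R^{p\times p}$. Let $\Pi$ be the orthogonal projection onto the span of the $u_ju_j^T$, and define
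$$e_j^2=|E(u_j^*)|^2+\sum_b|\mathbf E^T(I-\Pi)(u_j\otimes\iota_b)|^2+\epsilon^2/p .$$
Then $\sum_je_j^2\le2\kappa^2e^2$, and
$$|S(u_j^*)-c_j\otimes u_ju_j^T|\le e_j. \tag{15}$$
Call $j$ *visible* if $\delta_j:=e_j/|c_j|\le\delta$. The invisible components satisfy $\sum|c_j|^2\le Ce^2$. A visible component has $\epsilon/\sqrt p\le|c_j|\le2\kappa|S|$.

**Step 1: a coarse list.** For each power of two $s$ in $[\epsilon/(2\sqrt p),2\kappa|S|]$, form
$$L=\mathbf S(\mathbf S^T\mathbf S+s^2I)^{-1/2},\qquad\Sigma=\mathbb E(L\zeta)^2,$$
where $\zeta$ is standard Gaussian and $L\zeta$ is a symmetric matrix. Let $\Pi_1$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\Lambda=3\kappa^4/\delta^2$. Repeatedly draw $\zeta$ and record a top eigenvector of $Z(\zeta)=\Pi_1(L\zeta)\Pi_1$.

Fix a visible $j$ and the scale with $s\le|c_j|<2s$. For every matrix $X$,
$$|L^TX|\le|\Pi X|+s^{-1}|\mathbf E^T(I-\Pi)X| .$$
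By the Schur product theorem, the Gram matrix of the $u_iu_i^T$ is at least $\kappa^{-2}I$. Hence
$$\sum_b|\Pi(u_j\otimes\iota_b)|^2\le\kappa^2\sum_i(u_i^Tu_j)^2\le\kappa^4.$$
It follows that
$$u_j^T\Sigma u_j=\sum_b|L^T(u_j\otimes\iota_b)|^2\le2\kappa^4+8\delta^2\le3\kappa^4,$$
so $|u_j-\Pi_1u_j|\le\delta$.

Let $\xi=(\mathbf S^T\mathbf S+s^2I)^{1/2}(c_j\otimes u_j^*)/|c_j|^2$. By (15), $|\xi|^2\le4+\kappa^2$ and $\|Z(\xi)-u_ju_j^T\|_{\rm op}\le3\delta$. Write $\zeta=\zeta'+\tau\xi/|\xi|$, with $\tau\sim N(0,1)$ independent of $\zeta'$. Then $\mathbb EZ(\zeta')^2\preceq\mathbb EZ(\zeta)^2\preceq\Lambda I$.

A centered symmetric Gaussian $p\times p$ matrix $Z$ with $\mathbb EZ^2\preceq\Lambda I$ satisfies $\Pr(\|Z\|_{\rm op}\ge t)\le2pe^{-t^2/(2\Lambda)}$ (Tropp, 2012). Thus $\|Z(\zeta')\|_{\rm op}\le t_0:=\sqrt{2\Lambda\log(4p)}$ with probability at least $1/2$. Independently, $\tau\ge|\xi|t_0/\delta$ with probability at least $p^{-C}$. On both events,
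$$\big\||\xi|Z(\zeta)/\tau-u_ju_j^T\big\|_{\rm op}\le4\delta,$$
and the recorded eigenvector is within $O(\delta)$ of $\pm u_j$.

With $p^C\log(p/\epsilon)$ draws per scale, this succeeds for all visible $j$ with probability at least $1-\epsilon$. The remaining steps are deterministic.

**Step 2: refinement.** Given a unit vector $v$, choose $a$ to minimize the norm of the $v^\perp\times v^\perp$ block of $S(a)$, subject to $a^Tv=1$ and $|a|\le2\kappa$. Put
$$\gamma=S(a,v,v)\in\mathbb R^N,\qquad\rho=|S(a)-\gamma\otimes vv^T| .$$
Stop if $\gamma=0$. Otherwise record the *candidate* $(v,a,\gamma,\rho)$ and replace $v$ by the normalization of $\sum_\nu\gamma_\nu S_\nu(a,v)$. Run $C\log(p(2+|S|)/\epsilon)$ such updates from each vector of Step 1.

Suppose that $j$ is visible and $\theta=|v-u_j|$ is small. Decompose
$$S(a)=\gamma\otimes vv^T+\Gamma\otimes v+(\Gamma\otimes v)^T+\Gamma_0,$$
where $\Gamma\in\mathbb R^N\otimes v^\perp$, the transpose exchanges the last two modes, and $\Gamma_0$ is the minimized block. The vector $u_j^*/(v^Tu_j^*)$ is feasible, so (15) gives $|\Gamma_0|=O(|c_j|(\theta^2+\delta_j))$. Contracting with $u_j^*$ and using (15) again,
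$$(v^Tu_j^*)(\gamma\otimes v+\Gamma)+\Gamma(u_j^*)\otimes v+\Gamma_0(u_j^*)=(a^Tu_j)\,c_j\otimes u_j+O(e_j).$$
Both $v^Tu_j^*$ and $a^Tu_j$ are $1+O(\theta)$. Let $u_\perp=u_j-(v^Tu_j)v$. The components along $v^\perp$ and $v$ give, in turn,
$$\Gamma=c_j\otimes u_\perp+O(|c_j|(\theta^2+\delta_j)),\qquad\gamma=c_j+O(|c_j|(\theta+\delta_j)).$$
Hence $\rho=O(|c_j|(\theta+\delta_j))$, and the next vector is the normalization of
$$v+\sum_\nu\gamma_\nu\Gamma_\nu/|\gamma|^2=u_j+O(\theta^2+\delta_j).$$

For small $\delta$, the error contracts until it is $O(\delta_j)$. Since $\delta_j\ge\epsilon/(2\kappa\sqrt p|S|)$, the prescribed number of updates suffices. Every visible $j$ therefore has a candidate within $O(\delta_j)$ of $\pm u_j$ with $\rho/|\gamma|\le C_1\delta_j$, where $C_1$ depends only on $\kappa$. Discard all candidates with $\rho>C_1\delta|\gamma|$.

**Step 3: one candidate per component.** Put $r_0=1/(40\kappa)$, and let $\operatorname{dist}(v,u)=\min|v\pm u|$. For any candidate and any $j$, evaluating $S(a,u_j^*)$ in two ways gives
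$$\big|(v^Tu_j^*)\,\gamma\otimes v-(a^Tu_j)\,c_j\otimes u_j\big|\le\kappa\rho+2\kappa e_j. \tag{16}$$

Let $j$ be visible. If $\operatorname{dist}(v,u_j)\le2r_0$, both scalar factors in (16) are within $1/10$ of one in absolute value. Comparing norms, and then projecting onto $u_j^\perp$, gives
$$|\gamma|/2\le|c_j|\le2|\gamma|,\qquad\operatorname{dist}(v,u_j)=O(\rho/|\gamma|+\delta_j)\le r_0/2. \tag{17}$$
If $\operatorname{dist}(v,u_j)>2r_0$, projecting onto $v^\perp$ gives
$$|a^Tu_j|\,|c_j|=O(\rho+e_j). \tag{18}$$

Scan the candidates in increasing order of $\rho/|\gamma|$. Keep a candidate if its distance from every previously kept one exceeds $r_0$. By (17), the candidates within $2r_0$ of a visible $u_j$ are within $r_0$ of one another, and farther than $r_0$ from all other candidates. Exactly one of them is kept, and it has $\rho/|\gamma|\le C_1\delta_j$.

Call this candidate the *representative* of $j$. It is within $O(\delta_j)$ of $\pm u_j$. Distinct components have distinct representatives, because $\operatorname{dist}(u_i,u_j)\ge\sqrt2/\kappa$. Call the other kept candidates *false*.

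**Step 4: selection.** Scan the kept candidates in decreasing order of $s_i=|\gamma_i|$. Accept $v_i$ if its distance from the span of the previously accepted vectors is at least $r_0$. At most $p$ vectors are accepted. Their Gram–Schmidt orthonormalization $q_i$ satisfies $q_i^Tv_i\ge r_0$.

Let $E'=S-\sum_{j\text{ visible}}c_j\otimes u_j^{\otimes3}$, so that $|E'|\le Ce$ by (11). For an accepted false candidate, (11) and (18) give
$$r_0s_i-\rho_i\le|S(a_i,q_i)|\le2\kappa|E'(q_i)|+O(\rho_i)+O\Big(\Big(\sum_j(q_i^Tu_j)^2e_j^2\Big)^{1/2}\Big).$$
For small $\delta$, the terms in $\rho_i$ are absorbed by $r_0s_i/2$. Squaring and summing over the orthonormal $q_i$ gives
$$\sum_{\text{accepted false}}s_i^2\le Ce^2. \tag{19}$$

We next bound the rejected representatives. For $t>0$, let $V_t$ be the span of the accepted vectors with weight above $t$. Among the candidates of weight above $t$, let $\mathcal A_t$ index the accepted representatives, let $\mathcal R_t$ index the rejected representatives, and let $\mathcal B_t$ index the accepted false candidates.

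The distance of $u_j$ from $V_t$ is $O(\delta_j)$ on $\mathcal A_t$ and at most $3r_0/2$ on $\mathcal R_t$. The map $U^{*T}$ sends $u_j$ to $\iota_j$ and expands distances by at most $\kappa$. Taking the trace of the projection onto $U^{*T}V_t$ therefore gives
$$|\mathcal A_t|+|\mathcal B_t|=\dim V_t\ge\sum_{j\in\mathcal A_t}\big(1-O(\delta_j^2)\big)+\tfrac12|\mathcal R_t| .$$
Cancel $|\mathcal A_t|$ and integrate against $2t\,dt$. By (17) and (19), the squared weights of the rejected representatives sum to at most $Ce^2$.

**Step 5: bounding the operator norm.** Minimize $\sum_is_i^2|\tilde w_i-v_i|^2$, over the accepted candidates, subject to $\|\tilde W\|_{\rm op}\le\kappa$. Taking $\pm u_j$ for the representatives and zero for the false candidates is feasible, so the minimum is at most $Ce^2$.

Delete the columns with $|\tilde w_i-v_i|>1/50$. Their squared weights sum to at most $Ce^2$. Normalize the remaining columns to obtain $W$. Then $\|W\|_{\rm op}\le2\kappa$ and $|w_i-v_i|\le2|\tilde w_i-v_i|\le1/25$. Let $J$ index the surviving representatives. The preceding bounds give all the assertions. ∎

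### Proof of Theorem 1

Fix $f\in\mathcal F_{\kappa,T}$. Since zero belongs to the class, we may assume $\|f-m\|\le1$, and hence $\|f\|\le2$. Work on the event that every application of Lemmas 1 and 5 succeeds. Its complement has probability at most $C\epsilon\log(2/\epsilon)$.

Let $F$ and $F^+$ be consecutive iterates. By Lemmas 3 and 5,
$$|S-\mathcal Df|\le C\|F-f\|+\epsilon.$$
Lemma 1 then gives, in the notation of Lemma 4,
$$\Big(\sum_j\beta_j^2\theta_j^2\Big)^{1/2}\le C_2(\|F-f\|+\epsilon),$$
where $C_2$ does not depend on $D$. Apply Lemma 4 with $\delta=\eta/(3C_2)$, followed by Lemma 5(ii):
$$\begin{aligned}\|F^+-m\|&\le\|f-m\|+\tfrac\eta3\|F-f\|+C\epsilon\\&\le(1+\tfrac\eta3)\|f-m\|+\tfrac\eta3\|F-m\|+C\epsilon .\end{aligned}$$
Initially $\|F-m\|\le1$, and $(1+\eta/3)/(1-\eta/3)\le1+\eta$. After the prescribed number of rounds,
$$\|F-m\|\le(1+\eta)\|f-m\|+C\epsilon. \tag{20}$$

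Choose $f$ nearly optimal and square. Running the algorithm with $\eta/3$ and $(\epsilon/C)^2$ in place of $\eta$ and $\epsilon$ gives the stated risk and probability. All tensors, dictionaries and batches have polynomial size, so the algorithm is efficient. ∎

### Proof of Theorem 2

Fix $f\in\mathcal X_T$. If $R(f)>1$, then (6) holds with $J=\emptyset$ by Lemma 3, and $f$ is irrelevant to the infimum. Assume $R(f)\le1$ and put $e=\|f-m\|+\epsilon$. By (20), $\|F-f\|\le Ce$. The last decoding therefore satisfies (9) with right side $Ce^2$. Call its matched set $J_0$.

**The quadratic part.** Let $\mathcal QG=\mathbb E\nabla^2PG(z)$. By (12), $|\mathcal QG|\le\sqrt2\|G\|$. With $A_0=\nabla^2Q$,
$$\mathcal Qf=A_0+\sum_j\alpha_ju_ju_j^T,\qquad|\alpha_j|\le C|\beta_j| .$$
Choose $C_0$ so that $|\alpha_j|\le C_0s_j$ on $J_0$. The matrix $E_A=\hat A-\mathcal Qf$ has $|E_A|\le Ce$, and $(\hat A-\alpha_jI)u_j=E_Au_j$.

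For $j\in J_0$, consider the eigenspaces of $\hat A$ whose eigenvalues are farther than $10|E_Au_j|$ from $\alpha_j$. The projection of $u_j$ on their sum has length at most $1/10$, so that of $w_j$ has length at most $1/5$. The median is therefore within $10|E_Au_j|$ of $\alpha_j$, and clipping does not increase this error. Thus $\sum_{J_0}(\hat\alpha_j-\alpha_j)^2\le Ce^2$.

Apply (11) to the unmatched terms, and to the sum over $J_0$ of each term in
$$\hat\alpha_jw_jw_j^T-\alpha_ju_ju_j^T=(\hat\alpha_j-\alpha_j)w_jw_j^T+\alpha_j(w_j-u_j)w_j^T+\alpha_ju_j(w_j-u_j)^T .$$
Together with (9), this gives $|\hat A_0-A_0|\le Ce$.

**Orthogonalization.** Assign a vector $\xi_\nu$ to each member of the pool:

- to a matched $w_j$, assign $u_j$;
- to an unmatched $w_i$, assign zero;
- to an eigenvector $v$ of $\hat A_0$, assign $(I-UU^T)v$.

Then $\sum_\nu\xi_\nu\xi_\nu^T\preceq I$. Since $U^TA_0=0$,
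$$\sum_\nu t_\nu^2(1-\xi_\nu^Tv_\nu)=\tfrac12\sum_{j\in J_0}s_j^2|w_j-u_j|^2+\sum_{i\notin J_0}s_i^2+|U^T\hat A_0|^2\le Ce^2. \tag{21}$$
We have $1-\xi_\nu^Tv_\nu\ge(1-|\xi_\nu|^2)/2\ge0$ and $\sum_\nu|\xi_\nu|^2\le p$. As the weights decrease, (21) implies $\sum_{\nu>p}t_\nu^2\le Ce^2$.

The polar factor maximizes $\sum_{\nu\le p}t_\nu^2\hat w_\nu^Tv_\nu$ over all matrices of operator norm at most one. Comparing it with $[\xi_1,\dots,\xi_p]$ gives
$$\sum_{\nu\le p}t_\nu^2|\hat w_\nu-v_\nu|^2+\sum_{\nu>p}t_\nu^2\le Ce^2. \tag{22}$$

Let $J$ contain those $j\in J_0$ for which $w_j$ is among the first $p$ members of the pool and its column, relabeled $\hat w_j$, satisfies $|\hat w_j-u_j|\le1$. Form $\tilde A$ from the eigendecomposition of $\hat A_0$ by replacing each retained eigenvector with its column of $\hat W$ and dropping the others. From (9), (11) and (22),
$$\sum_{j\in J}\beta_j^2|\hat w_j-u_j|^2+\sum_{j\notin J}\beta_j^2+|\tilde A-A_0|^2\le Ce^2. \tag{23}$$

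**Risk.** We show that, for a suitable affine function $\ell$,
$$\tilde f(x)=\ell(x)+\tfrac12x^T\tilde Ax+\sum_{j\in J}\beta_jh_j(\hat w_j^Tx)$$
satisfies $\|\tilde f-f\|\le Ce$. This function is additive in the frame $\hat W$.

The omitted ridge terms have variance at most $Ce^2$, by Lemma 2(ii) and (23). So does $x^T(\tilde A-A_0)x$, after diagonalization. For $j\in J$, put $F_j=h_j(u_j^Tx)-h_j(\hat w_j^Tx)$. Integrating along the segment between the indexes and using Lemma 2(i) gives $\|F_j\|\le C|u_j-\hat w_j|$. With $b_j=(u_j+\hat w_j)/(1+u_j^T\hat w_j)$,
$$\nabla\sum_{j\in J}\beta_jF_j=\sum_{j\in J}u_j\,\partial_{b_j}(\beta_jF_j)+Y,\qquad Y=\sum_{j\in J}\beta_j(u_j-\hat w_j)h_j'(\hat w_j^Tx).$$
Apply the last statement of Lemma 2(ii) to each coordinate of $Y$. Summing gives $\|Y-\mathbb EY\|^2\le Ce^2$. The first statement then bounds the variance of $\sum_J\beta_jF_j-x^T\mathbb EY$ by $Ce^2$. Absorbing the linear terms and the means into $\ell$ proves the claim.

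By mollification and (14), $\tilde f$ is within $\epsilon$ of a combination of the dictionary in Step 6 with polynomially bounded coefficients. Lemma 5 gives $\|\hat f-m\|\le Ce$.

**Components.** Write $\hat f-\tilde f=\sum_\nu G_\nu(\hat w_\nu^Tx)$. Given $z$, the terms are independent. By (13),
$$\sum_\nu\operatorname{Var}G_\nu(\hat w_\nu^Tx)\le(1+K)\,\mathbb E\operatorname{Var}(\hat f-\tilde f\,|\,z)\le Ce^2 .$$
For $j\in J$, the function $G_j$ differs from $\hat h_j-\beta_jh_j$ by an affine function. Combine this with (23) and rescale $\epsilon$ as in the proof of Theorem 1. Both assertions follow. ∎

### Proof of Theorem 3

We use two known results on minimum vertex cover. It is NP-hard to approximate within some factor above one on cubic graphs (Alimonti and Kann, 2000). Under the Unique Games Conjecture, for every factor below two there is a $\Delta$ for which this approximation is NP-hard, under randomized reductions, on graphs of degree at most $\Delta$ (Austrin, Khot and Safra, 2011).

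Consider the instance (10), and let $\tau$ be the size of a minimum vertex cover. As no vertex is isolated, $\tau\ge n_0/(\Delta+1)$. For unit vectors $v,w$,
$$\mathbb E[H_r(v^Tx)\,|\,w^Tx]=(v^Tw)^rH_r(w^Tx).$$
Hence every vertex set $A$ satisfies
$$|A|\le\Big\|\sum_{a\in A}H_r(v_a^Tx)\Big\|^2\le(1+\Delta^{1-r})|A| . \tag{24}$$
In particular, $\mathbb Ey^2\le1$.

For $r\ge3$, the polynomial $H_r$ belongs to $\mathcal H_T$ once $T$ is large in terms of $r$. The vectors outside a minimum cover are orthonormal, so their terms form a member of $\mathcal X_T$. By (24),
$$2n_0\inf_{f\in\mathcal X_T}R(f)\le(1+\Delta^{1-r})\tau. \tag{25}$$

Now let $\hat f$ be any xNN. The variables $\hat w_i^Tx$ are independent. The projection of $\sqrt{2n_0}\,m$ on the functions additive in this frame is therefore $\sum_ib_iH_r(\hat w_i^Tx)$, where $b_i=\sum_a(v_a^T\hat w_i)^r$. Thus
$$2n_0R(\hat f)\ge n_0-\sum_ib_i^2. \tag{26}$$

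Say that $a$ and $i$ are *attached* if $\min|v_a\pm\hat w_i|\le1/(3\Delta)$. Distinct $v_a$ are at distance at least one up to sign, and so are distinct $\hat w_i$. The attached pairs therefore form a matching. Let $I$ be the set of attached vertices. For distinct $a,b\in I$, orthogonality of their partners gives $|v_a^Tv_b|\le2/(3\Delta)<1/\Delta$. Hence $I$ is independent, and its complement is a vertex cover that can be read off from $\hat W$.

An unattached pair has $|v_a^T\hat w_i|\le1-1/(18\Delta^2)$. The Gram matrix of the $v_a$ has norm at most two, so $\sum_a(v_a^T\hat w_i)^2\le2$. Put
$$\xi=2\big(1-1/(18\Delta^2)\big)^{r-2},$$
and take $r$ large enough that $\xi\le1$. Then $|b_i|\le1+\xi$ for attached $i$, and $|b_i|\le\xi$ otherwise. It follows that $\sum_ib_i^2\le|I|+3\xi\Delta n_0$.

If $\hat f$ satisfies (7), then (25) and (26) give
$$n_0-|I|\le\Big\{\lambda(1+\Delta^{1-r})+(2\epsilon+3\xi\Delta)(\Delta+1)\Big\}\tau .$$
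For fixed $\Delta$, the expression in braces tends to $\lambda$ as $r\to\infty$ and $\epsilon\to0$. Both can be fixed independently of the graph, and samples from (10) can be generated to any polynomial number of bits in polynomial time. An algorithm satisfying (7) for these constants would thus approximate vertex cover within a factor as close to $\lambda$ as we wish. The two cited results complete the proof. ∎
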